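# Ideal adaptation for local linear regression without shape regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an oracle that knows a regression function of two variables and selects, separately at each point, the best centred convex window for a local linear fit. The size, elongation and orientation of the window are unrestricted. We prove that one estimator attains the integrated bias–variance bound of this oracle up to a factor $n^{o(1)}$, for every bounded regression function. Neither smoothness of the function nor shape regularity of the windows is assumed. The corresponding statement is false at a fixed point, and false with three or more covariates. The proof rests on a deterministic theorem: an arbitrary planar field of local affine approximations can be replaced by an ordered list of polynomial pieces, whose length is essentially the integral of the inverse window area.

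## 1 Introduction

Let $Y$ be a real response, $X$ a vector of $d$ covariates and $g(x)=\mathbb E[Y\mid X=x]$. A local regression method estimates $g(x)$ by fitting a constant or an affine function to the observations in a window $\mathcal V(x)$. When $d\ge2$, its accuracy depends on the shape and orientation of the window as well as on its size [17].

Bettinger, Portier and Saumard [2, 3] call a set $V$ shape-regular when $\operatorname{diam}(V)^d\le\gamma\lambda(V)$, where $\lambda$ is Lebesgue measure. They identify this as the condition under which local maps reach the optimal rate for Lipschitz functions. That is a worst-case statement. Near an edge or a ridge of a particular function, the best window is long and thin, which is why regression trees and steering kernels [18] let the data choose the shape. Can an estimator perform as well as an oracle that chooses the best window at every point, with no constraint on its shape? This is the problem of ideal spatial adaptation of Donoho and Johnstone [8], posed for a full, pointwise varying bandwidth matrix.

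Positive answers are known for intervals and cubes [9, 14, 16]. For anisotropy along the coordinate axes, there are kernel selection rules [13] and results for optimal and greedy trees [6, 20, 21]. Goldenshluger and Lepski [10] allow all rotations. Their bound, however, replaces the bias of a kernel at $x$ by the largest average of its bias over other locations, so it does not compete with windows that turn freely from point to point. Turning windows have been analysed for specific models, mainly smooth images with smooth edges, through wedgelets, curvelets and anisotropic nonlocal means [7, 4, 15]. To our knowledge, no published result matches the unrestricted local linear oracle for a general function.

We obtain such a result for $d=2$. If $I_n(g)$ denotes the integrated bias–variance bound of the best centred convex windows, one estimator satisfies
$$\mathbb E\|\hat g-g\|^2\le C_\eta\, n^\eta\, I_n(g)\qquad\text{for all }\eta>0\text{ and all }|g|\le1 .$$
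Thus any rate computed by choosing ideal anisotropic windows is attainable, adaptively, up to $n^{o(1)}$.

The main difficulty comes from the slope of the fit. Windows carrying different constants are disjoint, but windows carrying different affine functions may cross wherever the two functions agree. They can form fans through a point. They can also form grids, like the two rulings of the surface $z=x_1x_2$, that agree at every crossing without lying in a plane.

Our proof enlarges the window of each point along the windows of its neighbours, until it reaches a cell that can be charged to $I_n(g)$. We then retrace these steps and show that each offers only a few choices, unless a single polynomial accounts for all of them. Two ingredients are borrowed: Córdoba's $L_2$ argument from the Kakeya problem [5], and interpolation on nearly rectangular grids, in the spirit of Journé's lemma [12].

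Section 2 introduces the model and the ideal risk. Section 3 states the main results. Section 4 describes the geometric construction. The proofs are in Section 5 and one auxiliary result is in Section 6.

## 2 Mathematical background

### 2.1 Regression set-up

Let $S=[0,1]^d$, with $d=2$ except in Proposition 3. We observe $n\ge2$ independent copies of $(X,Y)$, where $Y=g(X)+\xi$ and $g:S\to[-1,1]$ is Borel. We assume the following.

**(E)** For a known $\sigma$ and all real $t$, $\mathbb E[e^{t\xi}\mid X]\le e^{t^2\sigma^2/2}$.

**(X)** $X$ has a density on $S$ bounded by $\bar f$.

The norm $\|\cdot\|$ is the $L_2$ norm for the law of $X$.

### 2.2 The ideal risk of local maps

A *window at $x$* is a compact convex set $V\subset S$ with nonempty interior, symmetric about $x$. Define
$$b(V)=\inf_{p\text{ affine}}\ \sup_V|g-p|,\qquad r_n(x)=1\wedge\inf_{V\text{ window at }x}\Big\{b(V)^2+\frac1{n\lambda(V)}\Big\},$$
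and
$$I_n(g)=\int_S r_n\,d\lambda .$$
The expression in braces is the usual bias–variance bound for a local linear fit. Shrinking and translating a window shows that $r_n$ is upper semicontinuous, hence measurable. Also $r_n\ge1/n$. The analogous quantity for local averaging is larger, so the upper bounds below apply to it too.

**Example 1 (the cost of shape regularity).** For $g(x)=x_1^2$, tall rectangles give $I_n(g)\le Cn^{-4/5}$. A $\gamma$-shape-regular window has $b(V)\ge c\lambda(V)/\gamma$. With $\gamma$ fixed, such windows cannot do better than $n^{-2/3}$.

**Example 2 (no pointwise version).** Let $X$ be uniform and let $x$ be the centre of $S$. Let $V$ and $W$ be the horizontal and vertical strips of width $n^{-1/2}$ centred at $x$. Both $\mathbf 1_V$ and $\mathbf 1_{V\setminus W}$ have $r_n(x)\le n^{-1/2}$, and they differ by $1$ at $x$. With probability at least $1/4$, they agree at every sample point. No estimator therefore has vanishing risk at $x$ for both.

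## 3 An oracle inequality for windows of arbitrary shape

**Theorem 1.** *Let $d=2$. There is an estimator $\hat g$, depending only on the sample and on $\sigma$, such that under (E) and (X), for every $\eta>0$ and every Borel $g:S\to[-1,1]$,*
$$\mathbb E\|\hat g-g\|^2\le C\,n^\eta\,I_n(g),$$
*where $C$ depends only on $\eta$, $\sigma$ and $\bar f$.*

By Example 2, this cannot be obtained by integrating a pointwise comparison with $r_n$. We deduce it from an approximation theorem.

**Theorem 2.** *For every $\eta>0$ there are $D$ and $n_0$ with the following property. Let $n\ge n_0$ and $\varepsilon\in[n^{-1/2},1/2]$, and let $g:[0,1]^2\to[-1,1]$ be Borel. There is a list of at most $n^{1+\eta}I_n(g)$ pairs $(T_j,R_j)$, each consisting of a triangle and a polynomial of degree at most $D$, such that almost every $x$ with $r_n(x)<\varepsilon^2$ belongs to some $T_j$, and the first such $j$ satisfies*
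$$|g(x)-R_j(x)|\le n^\eta\varepsilon .$$

The conclusion holds at almost every such point, even if its window lies mostly in regions where $r_n$ is much smaller. A saddle-shaped edge shows that the restriction on the dimension is necessary.

**Proposition 3.** *Let $d\ge3$, with uniform design and independent standard Gaussian noise. For large $n$, there is a finite family of indicator functions with $I_n(g)\le Cn^{-2/3}$ whose minimax risk is at least $cn^{-1/2}$.*

Theorem 1 concerns what is statistically possible. The estimator is a penalized least squares fit by polynomial pieces of degree higher than one, and we do not claim that it can be computed efficiently. We do not know whether $n^\eta$ can be replaced by a power of $\log n$, or whether the theorem extends to oracles of degree two or more.

## 4 From windows to polynomial pieces

### 4.1 Conventions

Fix $g,n,\varepsilon$ as in Theorem 2 and a small $\theta>0$. Set
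$$L=n^{\theta},\quad M=n^{\theta^2},\quad m=n^{\theta^4},\quad D=2^{\lceil\theta^{-4}\rceil},\quad J=\lceil3\theta^{-4}\rceil .$$
Constants $c,C$ depend only on $\theta$, and $n$ is large in terms of $\theta$. An exponent $O(1)$ is an absolute constant. We take $\theta$ so small that every factor $M^{O(1)}$ below is at most $L^{1/1000}$.

Put $B=nI_n(g)$, $v=1/(n\varepsilon^2)$ and $U=\{r_n<\varepsilon^2\}$. Let $a(y)$ be the supremum of the areas of the windows at $y$ with $b(V)<\varepsilon$, or $0$ if there are none. This function is lower semicontinuous and exceeds $v$ on $U$. If $\alpha\ge v$ and $a(y)\le\alpha$, then $r_n(y)\ge1/(n\alpha)$. Hence
$$\lambda\{a\le\alpha\}\le B\alpha\qquad(\alpha\ge v).\tag{1}$$

A segment in $S$ is *good* if $g$ is within $\varepsilon$ of an affine function on it. If $R$ has degree at most $D$, then along a good segment $g-R$ is within $\varepsilon$ of a univariate polynomial of degree at most $D$. It is therefore controlled by its values at $D+1$ separated points, or at two points if $R$ is affine. We refer to this as *interpolation*.

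A *cell* is a convex body in $S$. The *coordinates of* a convex body are affine coordinates in which its largest inscribed ellipse is the unit disc. By John's theorem, the body then lies in the disc of radius $2$. Two coordinate systems are *equivalent* if the changes between them have bounded coefficients. Nested convex bodies of comparable areas have equivalent coordinates.

We write a line as $\{y:\nu\cdot(y,1)=0\}$, with $\nu$ a unit vector of $\mathbb R^3$. The distance between two lines is $\min|\nu\pm\nu'|$. A *pencil* is a set of lines $\{|\nu\cdot q|\le M^{-2}\}$, where the unit vector $q$ represents a point of the projective plane, called the apex.

### 4.2 Growing a window

For each $x\in U$ we construct a sequence $K_{-1}\subset K_0\subset K_1\subset\cdots$. Step $i$ uses a number $T$ and a family $\mathcal L_i$ of lines. Each line has a base point $y\in K_i$ and a direction vector $u$ such that $[y-Lu,y+Lu]$ is good. The cell $K_{i+1}$ is the convex hull of $K_i$ and all the segments $[y-Tu,y+Tu]$.

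Choose a window $V$ at $x$ with $b(V)<\varepsilon$ and $\lambda(V)>v$. Set $K_{-1}=\{x\}$ and $K_0=x+(V-x)/L^2$. The family $\mathcal L_{-1}$ consists of all lines through $x$, with $u$ the half-chord of $K_0$ and $T=1$.

A cell $K$ is *terminal* if at least half of its area lies in $\{a\le L^2\lambda(K)\}$. The cell $K_0$ is not terminal, since $a\ge\lambda(V)/4$ on it. We stop at the first terminal cell.

Suppose that $K_i$, $i\ge0$, is not terminal, and use its coordinates. Half of its points have windows of area greater than $\pi L^2$, so they are midpoints of good segments of half-length $L$. These points cannot be covered by a few thin strips. We can therefore select $N^2$ of the corresponding lines, pairwise $c$-separated, with unit direction vectors. Here $N$ depends only on $\theta$ and is fixed in Lemma 5. By the pigeonhole principle, we can take as $\mathcal L_i$ a subfamily of $N$ lines of one of two kinds:

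- a **comb**: all pairwise angles are at most $2m^{-2}$, and we set $T=m$;
- a **fan**: all pairwise angles are at least $m^{-2}$, and we set $T=M$.

**Lemma 4.** *The construction has the following properties.*

*(a) For a comb, make one of its lines horizontal. Dividing the first coordinate by $m$ gives coordinates equivalent to those of $K_{i+1}$. For a fan, let two lines form the largest angle $1/r$, and make one of them horizontal. Dividing the two coordinates by $M$ and $M/r$ then gives coordinates equivalent to those of $K_{i+1}$. There are at most $J$ combs and fans in all, and at most $2\theta^{-2}$ fans.*

*(b) In the coordinates of $K_i$, $i\ge0$, every direction makes an angle at least $c$ with some good segment of half-length $L^{2/3}$ centred in $K_i$.*

*(c) Let $i\ge0$, measure lengths with any seminorm, and put $\mu=\max_{\mathcal L_i}|u|$. Suppose that $T\mu\ge\operatorname{diam}(K_i)/2$. Then all lines but at most one have $|u|\ge\mu/2$ for a comb, and $|u|\ge c\mu/m^2$ for a fan.*

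*(d) Suppose that the terminal cell has diameter at least $1/M$ in some affine coordinates. Then there is a step $i\ge-1$ with $\operatorname{diam}K_i\le1/M$ such that $T|u|\ge M^{-3}$ for all lines of $\mathcal L_i$ but at most one (for at least one line, if $i=-1$). These lines have good half-length at least $LM^{-4}$.*

Let $K_i^+=K_i+(K_i-K_i)$. A line of $\mathcal L_i$ *detects* $R$ if $|g-R|>L^2\varepsilon$ at one of its points in $K_i^+$. The next lemma says that an error at $x$ remains visible at every step.

**Lemma 5.** *There are $N_0$ and $N>N_0+D+7$, depending only on $\theta$, such that the following holds. If $\deg R\le D$ and $|g(x)-R(x)|>L^3\varepsilon$, then at each step all but at most $N_0$ lines detect $R$. At step $-1$, they all do.*

We also need to control the directions in which a cell can grow. Fix affine coordinates $(s,t)$ and $w\ge0$. Put
$$W_i=\max_{K_i}|s|,\qquad H_i=w+\max_{K_i}|t|,\qquad\Lambda=M^5 .$$
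A line of $\mathcal L_i$ is *long* if $L|u|\ge\sqrt L\,H_i$. It is *confined* if $|u_s|\le|u_t|$, or if $H_i\ge2w$ and it passes within $H_i/M$ of the origin.

**Lemma 6.** *Suppose that $H_{-1}>0$ and $W_{-1}\le H_{-1}$. Suppose also that, at every step $i\le i_0$ with $W_i\le\Lambda H_i$, all but $N_0$ long lines are confined (all of them, if $i=-1$). Then $W_{i_0}\le\Lambda H_{i_0}$. Moreover, the confined lines of $\mathcal L_{i_0}$ satisfy $|u_s|\le\Lambda|u_t|$, with at most one exception (none, if $i_0=-1$).*

### 4.3 Regions on which one polynomial suffices

Let $P$ be a parallelogram. A point of $U$ *outgrows* $P$ if its terminal cell has Euclidean diameter at least $\operatorname{diam}(P)/\sqrt M$.

A *patch* is a triple $(P,Z,R)$, where $Z\subset P$ is a union of at most ten triangles, $\deg R\le D$, and $|g-R|\le L^3\varepsilon$ at almost every point of $Z$ that outgrows $P$. The patch *serves* the points of $Z$ that outgrow $P$.

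A polynomial $R$ of degree at most $D$ *guards* $P$ if, in the coordinates of $P$, we have $|g(y)-R(y)|\le L^2\varepsilon$ whenever $|y|\le3$ and $y$ is the midpoint of a good segment of half-length $\sqrt L$.

**Lemma 7.** *If $R$ guards $P$, then $(P,P,R)$ is a patch. If $P$ has no guard, then in its coordinates six pencils cover all the lines that meet $P$ and are good up to distance $\sqrt L$ from the origin.*

For the next lemma, let $P=[-C,C]^2$ in affine coordinates $(s,t)$. We are given $D+1$ *rows* $t=y_j+\alpha_js$, with bounded, $c$-separated $y_j$ and $|\alpha_j|\le C/m$. A *rung* is a line $s=a+bt$ with $a,b\in[0,1]$. Rows and rungs are assumed good up to distance $cL^{2/3}$ from the origin.

**Lemma 8.** *(i) If $D+1$ rungs have $c$-separated intercepts $a$ and coefficients $b$ within $2/m$ of each other, then $P$ has a guard.*

*(ii) If three rungs have coefficients $b$ at mutual distances at least $1/m$, there is a patch $(P,Z,R)$ such that $Z$ contains every $x\in U$ having a non-terminal cell $K_i\subset P$ of vertical extent at least $c$.*

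### 4.4 Counting cells

Call two ellipses close if each lies in the concentric double of the other. Fix a maximal family of ellipses no two of which are close. Assign to each cell a member close to its largest inscribed ellipse, and call that member its *type*.

All cells of one type lie in a common parallelogram whose area is comparable to each of theirs. Moreover, the cells $K\subset P$ with $\lambda(K)\ge\lambda(P)/A$ have at most $CA^5$ types. To see this, discretize the five parameters of an ellipse with mesh $c/A$ in the coordinates of $P$.

**Proposition 9.** *Apart from points served by at most $BL^6$ patches, the terminal cells of the points of $U$ have at most $BL^6$ types.*

**Proposition 10.** *Fix $i\ge0$, the kind of step $i$ and the type of $K_{i+1}$. Apart from points served by at most $\beta$ patches, the corresponding cells $K_i$ have at most $\beta$ types. Here $\beta=m^{O(1)}$ for a fan and $\beta=Cm^\theta$ for a comb.*

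In both cases $\beta$ is a very small power of the factor by which the area grew. This keeps the total loss below $n^\eta$.

## 5 Proofs

### Proof of Lemma 4

(a) For a comb, $K_{i+1}$ lies in a rectangle of size $Cm\times C$ and has area at least $cm$. For a fan, $c\le r\le m^2$, and $K_{i+1}$ lies in a rectangle of size $CM\times CM/r$ and has area at least $cM^2/r$. This proves the equivalences. The bounds on the number of steps follow from $\lambda(K_0)\ge v/L^4\ge n^{-2}$ and $K_i\subset S$.

(b) We show by induction that there are two good segments centred in $K_i$, of half-length at least $cL/M$, at an angle at least $c$. For $K_0$, use two chords of $V$. After a fan, use the two lines in (a). After a comb, use one of its lines, together with one of the previous two segments that is transverse to it. The constants deteriorate at most $J$ times.

(c) The vectors of a comb differ, up to sign, by at most $\operatorname{diam}(K_i)/m^2\le2\mu/m$. In a fan, every vector is a combination of any two distinct ones, with coefficients at most $Cm^2$.

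(d) Let $\delta_i=\operatorname{diam}K_i$. If $\delta_0>M^{-2}$, take $i=-1$. Otherwise take the first $i\ge0$ with $\delta_{i+1}>3^{i+1}M^{-2}$. Then $\delta_i\le1/M$ and $3\delta_i<\delta_{i+1}\le\delta_i+2T\mu$. Thus $T\mu\ge\max(\delta_i,M^{-2})$, and (c) applies. ∎

### Proof of Lemma 5

The case $i=-1$ is immediate. Suppose that there are counterexamples with $n\to\infty$. We pass freely to subsequences, and in particular fix $i$ and the kinds of the steps. Put $\Delta=|g(x)-R(x)|$.

A *frame* is a sequence of affine coordinate systems with origin $x$. A *test line* is a sequence of lines that converges in the frame and is good up to a distance of order at least $\sqrt L$. It is *null* if $(g-R)/\Delta\to0$ uniformly on its bounded parts, and *live* if no subsequence is null. We use two facts.

1. A polynomial of degree at most $D$ that is $o(\Delta)$ on bounded parts of $D+1$ lines with distinct limits is $o(\Delta)$ on bounded sets. Otherwise, normalizing it would give a nonzero limit polynomial vanishing on $D+1$ lines.
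2. Let two live lines have distinct limits, meeting at a projective point $z$. Then at most $(D+1)^2$ distinct limits of null lines miss $z$. Indeed, by interpolation, they cross each live line in at most $D$ finite points and one point at infinity.

A frame has *capacity* $k$ if no subsequence admits more than $k$ null lines with distinct limits. We show that the frame of $K_j$ has a capacity depending only on $D$ and $j$, provided $N$ is large in terms of $D$ and $J$. This suffices, with $N_0$ the largest of these capacities, because the non-detecting lines of $\mathcal L_i$ are null and have distinct limits.

For $K_0$, we have $g=p+O(\varepsilon)$ on bounded sets, with $p$ affine. Fact 1 and the definition of $\Delta$ give capacity $D$. Suppose now that the frame $F$ of $K_j$ has capacity $k$. We may assume that at least $N-k$ lines of $\mathcal L_j$ are live. They remain live in the larger frames below.

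*Stretching.* Orient $F$ as in Lemma 4(a). Obtain $F'$ by dividing its first coordinate by $r$, where $r=m$ for a comb. If $r$ is bounded, the capacity does not change.

If $r\to\infty$, two live lines of $\mathcal L_j$ have non-vertical limits in $F'$ with distinct intercepts. Their projective intersection is therefore not on the vertical axis. By Fact 2, all but $(D+1)^2+1$ distinct limits of null lines are non-vertical and have distinct intercepts. The corresponding lines are null in $F$ and have distinct limits there. Hence $F'$ has capacity $k'=k+(D+1)^2+1$. This settles the case of a comb.

For a fan, it remains to pass to the frame $F''$ obtained by dividing both coordinates of $F'$ by $M/r$. Let $\ell_1,\ell_2$ be the two lines of Lemma 4(a).

*First case: some $\ell_3\in\mathcal L_j$ misses $\ell_1\cap\ell_2$ by at least $1/M$ in $F$.* In $F$, the three lines form a triangle with inradius at least $M^{-O(1)}$ and vertices within $Cm^2$ of the origin. Let the affine function $p$ agree with $g$ at the vertices. By interpolation, $|g-p|\le M^{O(1)}\varepsilon$ on these three lines, up to distance $M^{O(1)}$.

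Consider a test line of $F''$, viewed in $F$. It makes an angle at least $M^{-3}$ with at least two sides of the triangle. It crosses two sides at points within distance $M^{O(1)}$ of the origin and at least $M^{-O(1)}$ apart, unless it is within angle $M^{-3}$ of one side and within distance $M^{-2}$ of the opposite vertex. These exceptions account for at most three limits in $F''$. On all other test lines, $g-p=o(\Delta)$.

If there were $D+4$ null lines with distinct limits, Fact 1 would give $p-R=o(\Delta)$ on bounded sets of $F''$. Every line of the fan is either a side of the triangle or at an angle at least $m^{-2}$ with all three sides. All of them would thus be null in $F$, a contradiction.

*Second case: all lines of $\mathcal L_j$ pass within $1/M$ of $\ell_1\cap\ell_2$.* In $F'$ their limits are distinct and meet at a finite point, so their directions are distinct. In $F''$ their limits pass through the origin.

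Suppose that $F''$ has $(D+1)^2+k'+D+1$ null lines with distinct limits. By Fact 2, we can keep $k'+D+1$ of them whose limits pass through the origin, and hence have distinct directions. Let $\rho=o(M/r)$ be their largest distance from the origin in $F'$. The capacity of $F'$ forces $\rho\to\infty$.

Divide the coordinates of $F'$ by $\rho$. In this frame the retained lines are null, their limits are pairwise non-parallel, and one limit misses the origin. Since $N$ is large, we can add two live lines of $\mathcal L_j$ with new limit directions. Their limits meet at the origin. The resulting limits are pairwise non-parallel and not all concurrent.

Choose three that form a triangle, and let the affine function $p$ agree with $g$ at its vertices. Every other line crosses these three in at least two distinct limit points. Thus $g=p+O(\varepsilon)$ on bounded parts of all the lines. Fact 1 gives $p-R=o(\Delta)$, so the two live lines are null. This contradiction completes the induction. ∎

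### Proof of Lemma 6

Put $A_i=1+W_i/H_i$. We first show that confined lines satisfy
$$|u_s|\le CA_i|u_t|,\tag{2}$$
with at most one exception. Only lines passing within $H_i/M$ of the origin, with $H_i\ge2w$, need an argument. In that case $\max_{K_i}|t|\ge H_i/2$.

If $|t|\ge H_i/4$ throughout $K_i$, the position of the base point gives (2). This covers $i=-1$. Otherwise, $t$ varies by at least $H_i/4$ on $K_i$. A line with $|u_s|>\Gamma A_i|u_t|$ then has $|t|\le CH_i(\Gamma^{-1}+M^{-1})$ on $[y-u,y+u]$. In the coordinates of $K_i$, it is within $C(\Gamma^{-1}+M^{-1})$ of the line $\{t=0\}$. For a large constant $\Gamma$, separation allows only one such line.

We now bound $A_i$ inductively. Every half-chord of $K_0$ with $|u_s|>H_{-1}$ is long, so it satisfies (2). Hence $A_0\le C$.

For $i\ge0$, let $\mu=\max_{\mathcal L_i}|u_s|$. If $T\mu\le H_i+W_i$, then $A_{i+1}\le2A_i$. Otherwise, apply Lemma 4(c) to the seminorm $|u_s|$. The lines that it provides are long, and one of them satisfies (2), because $N>N_0+2$. For this line, $H_{i+1}\ge T|u_t|$, whereas $W_{i+1}\le2T\mu$. Therefore $A_{i+1}\le CA_i$ for a comb and $A_{i+1}\le Cm^2A_i$ for a fan.

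It follows that $A_i\le Cm^{4\theta^{-2}}=CM^4$ for all $i\le i_0$. In particular, the hypothesis is available at every step, and (2) gives the last assertion. ∎

### Proof of Lemma 7

Let $R$ guard $P$, and let $x\in P$ outgrow $P$. Apply Lemma 4(d) in the coordinates of $P$. The set $K_i^+$ lies in the disc of radius $3$, so none of the lines provided there detects $R$. Lemma 5 gives $|g(x)-R(x)|\le L^3\varepsilon$.

For the second assertion, start with $\nu_0=(0,0,1)$, which represents the line at infinity, and with any line $\nu_1$ of the family. Choose $\nu_2,\nu_3,\nu_4$ successively, each at distance greater than $M^{-2}$ from all planes spanned by two earlier vectors. If this fails, at most six pencils cover the family.

Otherwise, any three of the five vectors have a determinant at least $M^{-O(1)}$ in absolute value. The four lines then have pairwise angles at least $M^{-O(1)}$. Their crossings lie within $M^{O(1)}$ of the origin and at least $M^{-O(1)}$ apart. Let the affine function $R$ agree with $g$ at the crossings of the first three lines. Interpolation gives $|g-R|\le M^{O(1)}\varepsilon$ on all four, up to distance $M^{O(1)}$.

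Any line meeting the disc of radius $3$ makes an angle at least $M^{-O(1)}$ with three of the four. It crosses two of those at points at least $M^{-O(1)}$ apart. A further interpolation shows that $R$ guards $P$. ∎

### Proof of Lemma 8

**(i)** After a shear, the rungs are vertical up to $C/m$. Row $j$ then crosses rung $l$ within $C/m$ of $(a_l,y_j)$.

Suppose that $R_h$ has degree at most $2^h\le D$, and let $E_h$ be the maximum of $|g-R_h|$ over the crossings. Along each row and rung, $g-R_h$ is within $\varepsilon$ of a polynomial of degree at most $2^h$ with coefficients $O(E_h+\varepsilon)$.

Arrange the residuals at the crossings in a matrix. Up to $C(\varepsilon+E_h/m)$, each matrix row is a polynomial of degree at most $2^h$ in $a_l$, and each matrix column is such a polynomial in $y_j$. Apply Lagrange interpolation on $2^h+1$ nodes in each variable. The matrix is then within $C(\varepsilon+E_h/m)$ of the values of a polynomial of degree at most $2^h$ in each variable, with coefficients $O(E_h)$. Adding it to $R_h$ gives $R_{h+1}$, of degree at most $2^{h+1}$, with
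$$E_{h+1}\le C(\varepsilon+E_h/m).$$
Start with $R_0=0$ and $E_0\le1$. After $\lceil\theta^{-4}\rceil$ iterations we obtain $R$ of degree at most $D$, with $|g-R|\le C\varepsilon$ on bounded parts of the rows and rungs.

Any line meeting a bounded region crosses either all the rows or all the rungs at bounded, $c$-separated points. Hence $R$ guards $P$.

**(ii)** Let $\ell_1,\ell_2,\ell_3$ be the rungs and let $z=\ell_1\cap\ell_2$, so that $|z|\le Cm$. Choose two rows $h_1,h_2$ at distance at least $c$ from $z$. The triangle formed by $\ell_1,\ell_2,h_1$ has inradius at least $c/m$. Let the affine function $R$ agree with $g$ at its vertices. Interpolate along its sides, then along $h_2$ using $\ell_1,\ell_2$, and then along $\ell_3$ using $h_1,h_2$. On the good parts of these five lines,
$$|g(y)-R(y)|\le m^{O(1)}(1+|y|)\,\varepsilon.\tag{3}$$
Move the origin to $z$ and rotate by $O(1/m)$ to make $h_1$ horizontal. Then (3) still holds, and $P$ lies within $Cm$ of the origin.

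Put $\omega=L^{-1/100}$. Call a line a *post* if its absolute slope is at least $\omega$, its distance $\delta$ from the origin is at most $m^2$, and its part within $L^{1/4}\delta$ of the origin lies in $S$ and satisfies $|g-R|\le L\varepsilon$. Let $w$ be the supremum of $\delta$ over all posts. By (3), $\ell_3$ is a post, so it passes within $w$ of the origin. Define
$$Z=P\cap\{|s|\le\omega^{-2}(|t|+w)\}.$$

*The set $Z$ contains the stated points.* Suppose that one of them, $x$, is outside $Z$. We apply Lemma 6 in the coordinates $(t/\omega,s)$, with its parameter $w$ equal to zero, up to the cell in the statement. Thus $H_i=\max_{K_i}|s|$ satisfies $w/\omega^2<H_i\le Cm$.

Let $W_i\le\Lambda H_i$, and suppose that a long line is not confined. In the coordinates $(s,t)$, its absolute slope exceeds $\omega$ and its good half-length is at least $\omega\sqrt LH_i$. Its distance $\delta$ from the origin satisfies $\omega H_i/M\le\delta\le2H_i$. In particular, $\delta>w/(\omega M)$.

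This line makes an angle at least $c/m$ with two of the rungs. These two meet within $Cmw=o(\delta)$ of the origin. The line therefore crosses them within $CmH_i$ of the origin, at points at least $c\delta/m$ apart. By (3) and interpolation it is a post, which contradicts $\delta>w$.

All long lines are thus confined. Lemma 6 shows that the cell in the statement has $\max|t|\le Cm\omega\Lambda=o(1)$. This contradicts the lower bound on its vertical extent.

*The triple $(P,Z,R)$ is a patch.* Let $y\in Z\setminus\{0\}$ outgrow $P$, and suppose that $|g(y)-R(y)|>L^3\varepsilon$. Let $i_0$ be the step given by Lemma 4(d) for $y$, in the coordinates $(s,t)$. We apply Lemma 6 to $y$ in the coordinates $(\omega^2s,t)$, with parameter $w$.

Let $i\le i_0$ and $W_i\le\Lambda H_i$. Then $H_i\le2m^2$, and $K_i^+$ lies within $H_i/\omega^3$ of the origin in the coordinates $(s,t)$. We claim that a long line that is not confined cannot detect $R$. Such a line has absolute slope less than $\omega^2$, and there are two possibilities.

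- It misses the origin by at least $H_i/M$. It then crosses $\ell_1$ and $\ell_2$ within $CH_i/\omega^3$ of the origin, at points at least $cH_i/(mM)$ apart. By (3), $|g-R|\le M^{O(1)}\omega^{-6}\varepsilon$ on its part in $K_i^+$.
- It passes within $H_i/M$ of the origin, and $H_i<2w$. It then crosses $\ell_1$ within $Cw/M$ of the origin. It also crosses a post with $\delta\ge w/2$, at a distance between $w/2$ and $Cw/\omega$ from the origin. Hence $|g-R|\le CL\omega^{-3}\varepsilon$ on its part in $K_i^+$.

This proves the claim, and Lemma 5 now verifies the hypothesis of Lemma 6. The lines provided by Lemma 4(d) are long. Consequently, some line of $\mathcal L_{i_0}$ detects $R$, has good half-length at least $LM^{-4}$, and has absolute slope at least $\omega^2/\Lambda\ge\omega^3$.

If its angle with the horizontal exceeds a small constant, it crosses $h_1$ and $h_2$ at $c$-separated points within a bounded distance of $P$. Otherwise, it crosses $\ell_1,\ell_2,h_1$ within $Cm/\omega^3$ of the origin. Two of these crossings are at least $c/m$ apart, by the bound on the inradius. In both cases, (3) gives $|g-R|\le m^{O(1)}\omega^{-6}\varepsilon$ on its part in $K_{i_0}^+$. This contradicts detection. ∎

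### Proof of Proposition 9

Divide the points into $O(\log^2n)$ groups, within which the terminal cells have diameter comparable to $\ell$ and area comparable to $\alpha\ge v/L^4$. Fix one group.

Apply Lemma 4(d) with Euclidean lengths divided by $\ell$. Each terminal cell contains a segment of length at least $\ell M^{-3}$, lying on a line with good half-length at least $\ell LM^{-4}$. After splitting the group in two and exchanging the axes if needed, these lines have absolute slope at most $1$. By convexity, each cell lies within vertical distance $C\delta$ of its line, where
$$\delta=\min(\ell,\ M^3\alpha/\ell).$$

Assign each cell to a vertical slab of width $C\ell$ containing it, from a family of slabs with bounded overlap. In each slab, parametrize lines by their heights on the two boundaries. Partition this parameter plane into squares of side $\ell$. Repeatedly divide the occupied squares into $\lceil m\rceil^2$ subsquares, stopping when the side is at most $\lceil m\rceil\delta$. The number of levels is bounded.

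A square of side $\tau$ determines a parallelogram of width $C\ell$ and height $C\tau$ that contains all its cells. Its diameter is at most $C\ell$. If it has a guard, we stop dividing that square, and the resulting patch serves all its points. Otherwise, by Lemma 7, its lines lie in six pencils and so occupy at most $Cm$ subsquares.

Choose one cell from each occupied square at which the process stopped. Let $\mathcal C$ be the resulting family, over all slabs. By the branching bound, in a given slab at most $Cm\tau/\delta$ chosen lines lie within parameter distance $\tau\ge\delta$ of any one line. Two cells whose lines are at parameter distance $\tau$ overlap in area at most $C\ell\delta^2/\max(\tau,\delta)$, and they are disjoint if $\tau>C\ell$. Summing over dyadic $\tau$, as in [5], gives
$$\int\Big(\sum_{K\in\mathcal C}\mathbf 1_K\Big)^2\le C|\mathcal C|\,m\ell\delta\log n\le|\mathcal C|\,M^4\alpha .$$
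Half of each cell lies in $E=\{a\le CL^2\alpha\}$, and $\lambda(E)\le CBL^4\alpha$ by (1). The Cauchy–Schwarz inequality yields
$$(c|\mathcal C|\alpha)^2\le CBL^4\alpha\cdot|\mathcal C|M^4\alpha .$$
Hence $|\mathcal C|\le BL^5$. A parallelogram of the last level has area at most $M^4\alpha$, so it contains at most $M^{O(1)}$ types of cells from this group. Summing over the groups proves the proposition. ∎

### Proof of Proposition 10

Let $P$ be the parallelogram of the given type, and use its coordinates. If $P$ has a guard, one patch serves all the points. Otherwise, fix the six pencils of Lemma 7. For each point, two lines of $\mathcal L_i$ belong to the same pencil.

*Fans.* By Lemma 4(a), $K_i$ has diameter at most $Cm^2/M$ and area at least $c/M^2$. The two lines make an angle at least $c/m^2$, so they cross within $Cm^4/M$ of $K_i$. The apex of their pencil is within $Cm^2/M^2$ of this crossing. Thus $K_i$ lies in one of six discs of radius $Cm^4/M$, which leaves $m^{O(1)}$ types.

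*Combs.* The two lines are $c$-separated and parallel up to $C/m$. The apex of their pencil therefore determines the direction of the comb up to $C/m$. Treat the six possibilities separately, and make that direction horizontal. Take as rows $D+1$ lines from the comb of one point.

For each point $x$, apply Lemma 4(b) to $K_i$ and the direction of its comb. By Lemma 4(a), this gives a line $s=a_x+b_xt$ with bounded coefficients, good up to distance $cL^{2/3}$. The cell $K_i$ lies within $C/m$ of this line. It has vertical extent at least $c$ and area at least $c/m$.

Choose an integer $Q$ with $Q^\theta\ge12D$. Start from a bounded square containing all the $(a_x,b_x)$. Repeatedly divide the occupied squares into $Q^2$ subsquares, until the side is less than $1/m$. A square of the last level accounts for at most $C$ types.

For a square with lower left corner $(a_0,b_0)$ and side $\tau\ge1/m$, replace $s$ by $(s-a_0-b_0t)/\tau$. Its lines become rungs, and we are in the setting of Lemma 8. The parallelogram of that lemma contains the relevant cells $K_i$ and has Euclidean diameter at most $C\operatorname{diam}P$. If part (ii) applies, or part (i) applies with separation $1/Q$, one patch serves all the points of the square and we stop dividing it.

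Otherwise, the normalized coefficients $b$ lie in two intervals of length $2/m$. For each interval, the intercepts lie in $D$ intervals of length $2/Q$. At most $12D\le Q^\theta$ subsquares are then occupied. The process therefore visits at most $Cm^\theta$ squares. ∎

### Proof of Theorem 2

Group the points of $U$ by their sequence of combs and fans. There are at most $2^{J+1}$ groups. In each, start from Proposition 9 and apply Proposition 10 backwards along the sequence.

If a point is still unserved on reaching $K_0$, consider the parallelogram of that type. The disc of radius $3$ in its coordinates lies in the original window $V$, so an affine function guards it. One patch then serves all points with this type of $K_0$.

By Lemma 4(a), all of $U$ is served by at most
$$CBL^6\,\big(m^{O(1)}\big)^{2\theta^{-2}}\big(Cm^\theta\big)^J\le Bn^{O(\theta)}$$
patches, where the constant in the last exponent is absolute.

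Order the patches by increasing $\operatorname{diam}P$. Let $x\in U$. The first patch whose region $Z$ contains $x$ comes no later than a patch serving $x$, so $x$ outgrows its parallelogram. For almost every $x$, its polynomial therefore satisfies $|g(x)-R(x)|\le L^3\varepsilon$. Split the regions into triangles and take $\theta$ small in terms of $\eta$. ∎

### Proof of Theorem 1

Fix an integer $k\ge1$ and put $\gamma=n^{1/k}$. For each $\varepsilon_j=2^{-j}\ge n^{-1/2}$, $j\ge1$, take the list given by Theorem 2 with $\eta=1/k$. Let $f_j(x)$ be the value of the first applicable polynomial, truncated to $[-1,1]$, or $0$ if none applies.

Set $F_0=0$, and let $F_j$ be the pointwise projection of $f_j$ onto
$$[F_{j-1}-2\gamma\varepsilon_j,\ F_{j-1}+2\gamma\varepsilon_j].$$
By induction, $|F_j-g|\le\gamma\varepsilon_j$ almost everywhere on $\{r_n<\varepsilon_j^2\}$, since $g$ belongs to this interval there. All later steps together move $F_j$ by at most $2\gamma\varepsilon_j$. Take the last $j$ with $r_n(x)<\varepsilon_j^2$, or $j=0$ if there is none. As $r_n(x)\ge\varepsilon_j^2/4$, the final function $F$ satisfies
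$$|F-g|\le6\gamma\sqrt{r_n}\quad\text{almost everywhere}.\tag{4}$$
It takes values in $[-1,1]$, because $F_j$ lies between $F_{j-1}$ and $f_j$.

A uniformly bounded class of finite pseudo-dimension has $L_1$ covering numbers polynomial in the inverse radius [11]. The indicators of triangles, and the truncated polynomials of degree at most $D$, thus have $L_1(\lambda)$-nets of radius $n^{-4}$ and size at most $n^{C}$, where $C$ depends on $k$.

For $1\le q\le n^2$, let $\mathcal F_{k,q}$ consist of the functions built as above from lists of length at most $q$ with entries in these nets. Then $\log|\mathcal F_{k,q}|\le Cq\log^2n$. Rounding the entries changes each $f_j$ by at most $3qn^{-4}$ in $L_1$, and changes $F$ by at most the sum of these amounts. By (4), for $q=\lceil n\gamma I_n(g)\rceil$, the class $\mathcal F_{k,q}$ contains an $f$ with
$$\|f-g\|^2\le C\gamma^2I_n(g).$$

Apply Lemma 11 to the union of these classes over $k\le n$ and $q\le n^2$, giving the members of $\mathcal F_{k,q}$ the weight $\log|\mathcal F_{k,q}|+k+q$. This defines a single estimator. For every fixed $k$ and large $n$,
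$$\mathbb E\|\hat g-g\|^2\le C(\gamma^2+\gamma\log^2n)\,I_n(g).$$
Take $k>2/\eta$. The remaining values of $n$ are absorbed in $C$, since $I_n(g)\ge1/n$. ∎

### Proof of Proposition 3

Rescale the cube to $[-1,1]^d$. Let
$$g=\mathbf 1\{x_3>\varphi(x_1,x_2)\},\qquad\varphi=(x_1x_2+p)/4,$$
where $p$ is supported in $[-1/4,1/4]^2$ and has a small $C^2$ norm. Put $\rho_j=(1-|x_j|)/8$, $\Pi=\prod_{j\ne3}\rho_j$ and $u=(x_1,x_2)$. For $|\alpha|,|\beta|\le1/2$ and $w=(\rho_1(\alpha+\beta),\rho_2(\alpha-\beta))$,
$$\varphi(u+w)-\varphi(u)-\nabla\varphi(u)\cdot w=\tfrac14\rho_1\rho_2(\alpha^2-\beta^2+e),\qquad|e|\le\tfrac12(\alpha^2+\beta^2).$$
Indeed, $p$ contributes only when $\rho_1,\rho_2\ge1/16$.

Suppose that $|x_3|\le1/2$ and that $x$ is at height $s>0$ above the surface. Take the window with $|\beta|\le1/2$, $|\alpha|\le\sqrt s/2$, third displacement within $s/4$ of $\nabla\varphi(u)\cdot w$, and remaining displacements at most $\rho_j$. It lies in the cube and above the surface, and has volume at least $c\Pi s^{3/2}$. Below the surface, exchange $\alpha$ and $\beta$. For $|x_3|>1/2$, use the box with half-sides $\rho_j$.

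Integrating $r_n$ over $x_3$ gives at most $C(n\Pi)^{-2/3}$. Since $\Pi^{-2/3}$ is integrable, $I_n(g)\le Cn^{-2/3}$.

Now let $p$ range over all subsums of about $h^{-2}$ disjoint bumps of width $ch$ and height $c'h^2$, where $h=n^{-1/4}$ and $c'$ is small. The bumps change $g$ on disjoint sets, each of volume of order $h^4=1/n$. Neighbouring hypotheses therefore have bounded Kullback–Leibler divergence. Assouad's lemma [19, Theorem 2.12] says that a constant fraction of the bumps is then misidentified on average. The minimax risk is at least $ch^{-2}h^4=cn^{-1/2}$. ∎

## 6 Auxiliary results

The following is a standard form of complexity regularization [1].

**Lemma 11.** *Let $\mathcal F$ be a finite class of functions with values in $[-1,1]$, with weights satisfying $\sum_f e^{-\pi(f)}\le1$. Put $\tau=1/(4\max(1,\sigma^2))$, and let $\hat g$ minimize $\tau\sum_i(Y_i-f(X_i))^2+\pi(f)$. Under (E),*
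$$\mathbb E\|\hat g-g\|^2\le4\min_{f\in\mathcal F}\Big\{\|f-g\|^2+\frac{\pi(f)}{\tau n}\Big\}.$$

*Proof.* Let $Z_i(f)=(Y_i-f(X_i))^2-(Y_i-g(X_i))^2$. By (E),
$$\mathbb Ee^{-\tau Z_i(f)}\le\mathbb Ee^{-\tau(f-g)^2(X)/2}\le e^{-\tau\|f-g\|^2/4}.$$
Independence and a sum over $\mathcal F$ give
$$\mathbb E\exp\Big(\frac{\tau n}4\|\hat g-g\|^2-\tau\sum_iZ_i(\hat g)-\pi(\hat g)\Big)\le1.$$
Apply Jensen's inequality, the definition of $\hat g$, and the identity $\mathbb EZ_i(f)=\|f-g\|^2$. ∎

## References

1. A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, Kluwer, 1991.
2. J. Bettinger, F. Portier and A. Saumard. A theory of shape regularity for local regression maps. arXiv preprint, January 2025.
3. J. Bettinger, F. Portier and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.
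4. E. Candès and D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* 57, 2004.
5. A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99, 1977.
6. D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.* 25, 1997.
7. D. Donoho. Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* 27, 1999.
8. D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 1994.
9. A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6, 1997.
10. A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14, 2008.
11. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.
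12. J.-L. Journé. A regularity lemma for functions of several variables. *Rev. Mat. Iberoamericana* 4, 1988.
13. G. Kerkyacharian, O. Lepski and D. Picard. Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* 121, 2001.
14. O. Lepski, E. Mammen and V. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.* 25, 1997.
15. A. Maleki, M. Narayan and R. Baraniuk. Anisotropic nonlocal means denoising. arXiv:1112.0311, 2011.
16. A. Nemirovski. *Topics in Non-parametric Statistics*. Saint-Flour lecture notes, Springer, 2000.
17. D. Ruppert and M. Wand. Multivariate locally weighted least squares regression. *Ann. Statist.* 22, 1994.
18. H. Takeda, S. Farsiu and P. Milanfar. Kernel regression for image processing and reconstruction. *IEEE Trans. Image Process.* 16, 2007.
19. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
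20. Z. Xu, Y. Cai and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.
21. Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
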